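# Optimal Spacing of Change-Points in High-Dimensional Streaming Data via Graded Sketching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse changes in a $p$-dimensional stream can be located from one linear sketch per time step, provided the change-points are well separated. We determine how close together they may be when the sketching vectors are chosen optimally. Suppose that $k$-sparse changes arrive at least $L$ steps apart, that the net change over the last $m$ steps must be reported online, and that the signal-to-noise ratio is $(p/m)^{2a}$, where $k\ll m\ll p$. We prove that the normalized minimax error over all non-adaptive sketching schemes converges to $(k/L-1+e^{-a})_+$. The critical spacing is therefore $k/(1-e^{-a})$. A polynomial-time procedure approaches this limit by applying a short cycle of sparse sketching vectors with graded gains. Gaussian sketching with period $m$ has non-vanishing error for every finite $a$ and every finite ratio $L/k$.**

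***Index Terms*—streaming data, multiple change-points, sketching, minimax risk, power allocation**

## I. Introduction

A monitor that cannot store a high-dimensional stream may still afford one linear measurement of each data vector. Chi and Wu [1] observed that this is enough to locate a sparse change, even when the data vectors are dense and unknown. They repeat a cycle of $m$ Gaussian sketching vectors, subtract sketches taken one period apart, and apply the LASSO to the differences. Their procedure handles several change-points if these are more than $2m$ steps apart.

That separation keeps two changes out of the same window, but it need not be a limit of sketching itself. The Gaussian cycle need not be the best one either. This raises a question: *how often can a stream change and still be followed from one sketch per step, and which sketching vectors follow it best?*

Two obstructions are familiar from compressed sensing. A change has $k$ real unknowns, so the spacing $L$ must be at least $k$. Naming a changed coordinate takes about $\log(p/m)$ nats, and a sketch carries about $\frac12\log\mathsf{snr}$ nats. Writing $\mathsf{snr}=(p/m)^{2a}$, these give $L\ge k\max\{1,1/a\}$.

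We show that the exact answer is
$$L=\frac{k}{1-e^{-a}},$$
and we find the limiting error at every smaller ratio $L/k$. The lower bound covers all non-adaptive schemes, cyclic or not. The scheme that meets it is cyclic, and it works with an unbounded number of change-points in each window.

Section II sets up the model. Section III gives the scheme, proves its optimality and discusses earlier work. Section IV evaluates the limits numerically, and Section V concludes.

## II. Problem Formulation and Backgrounds

### A. Data stream model

Let $\mathcal B$ be the class of sequences $\beta_1,\beta_2,\ldots\in\mathbb R^p$ such that:

- the change-points, meaning the times with $\beta_{t+1}\ne\beta_t$, are at least $L$ apart;
- each change $\beta_{t+1}-\beta_t$ has at most $k$ nonzero entries;
- $\|\beta_t-\beta_s\|_\infty\le1$ for all $s,t$.

The initial vector is arbitrary, and changes have no minimum size. As in [1], we estimate the net change over a window,
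$$\eta_t=\beta_t-\beta_{t-m},\qquad t>m.$$

### B. Sketching framework

We observe
$$y_t=x_t^T\beta_t+\epsilon_t,\tag{1}$$
where the $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2/2)$. A *design* is any random sequence $(x_t)$ with $\mathbb E\|x_t\|_2^2\le1$ that is independent of the stream and the noise. The estimator knows the design. The design of [1] has period $m$ and draws one cycle i.i.d. from $\mathcal N(0,I_p/p)$.

### C. Minimax risk

The risk of a design is
$$\mathcal R=\frac1m\sup_{t>m}\ \inf_{\hat\eta_t}\ \sup_{\beta\in\mathcal B}\ \mathbb E\|\hat\eta_t-\eta_t\|_2^2,$$
where $\hat\eta_t$ may use $y_1,\ldots,y_t$. Let $\mathcal R^\star$ be the infimum of $\mathcal R$ over all designs.

Put $P=p/m$ and $\mathsf{snr}=m/(p\sigma^2)$. Up to the factor $k/L$, the latter is the signal-to-noise ratio of one Gaussian sketch difference when the window is filled with unit changes. Throughout, we assume
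$$\frac mk\to\infty,\qquad P\to\infty,\qquad \frac kL\to\rho,\qquad \frac{\log\mathsf{snr}}{2\log P}\to a,\tag{2}$$
with $\rho,a\in(0,\infty)$. The two divergences may be arbitrarily slow, and $k$ may stay fixed. Logarithms are natural unless a base is shown.

Since $\|\eta_t\|_2^2\le k\lceil m/L\rceil$, the zero estimator has risk at most $\rho+o(1)$.

## III. Change-point Detection and Estimation

Fix $0<\gamma<\min\{a,1\}/2$ and large integers $Q$ and $r$, none depending on $p$. Set
$$q=1-e^{-(a-\gamma)},\qquad \alpha=\min\{1,(1-2\gamma)q/\rho\},\qquad G=\lfloor m/(Qr)\rfloor,\qquad w=Gr.$$
The procedure has period $w\le m/Q$.

- **Grouping:** Keep each coordinate independently with probability $\alpha$, and send each kept coordinate to one of $G$ groups uniformly at random.

- **Grading:** For each coordinate $j$, independently draw $g_j\sim\mathcal N(0,I_r)$ and a level $T_j$ with density $e^{-x}/q$ on $[0,a-\gamma]$.

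- **Sketching in bursts:** Visit the groups cyclically, spending $r$ consecutive steps on each. The $i$th vector of a burst has entry $\sqrt{G/p}\,P^{-T_j}g_{j,i}$ at each member $j$ of the group, and zeros elsewhere. Thus $\mathbb E\|x_t\|_2^2\le1$.

- **Filtering:** Subtract two successive bursts of a group and multiply by $\sqrt{p/G}$ to obtain $u\in\mathbb R^r$. For a subset $S$ of the group, define
$$\lambda(S)=-\log_P\operatorname{dist}\big(u,\operatorname{span}\{g_j:j\in S\}\big),\qquad \theta(s,b)=\frac{(1+\gamma/4)\,b}{r-s-b}.$$
Start from $S=\emptyset$. Add to $S$ a smallest nonempty set $B$ of further members such that $|S|+|B|<r$ and
$$\lambda(S\cup B)-\lambda(S)\ge\theta(|S|,|B|).\tag{3}$$
Repeat until no such set exists. Let $\hat v$ contain the least-squares coefficients of $u$ on $\{P^{-T_j}g_j\}_{j\in S}$, with zeros off $S$.

- **Output:** In each group, add the vectors $\hat v$ over all pairs of successive bursts lying in $(t-m,t]$, and clip the entries to $[-1,1]$. With zeros on the discarded coordinates, this is $\hat\eta_t$.

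The bursts make the problem static. A group rarely changes during its own $r$ steps, so $u$ measures one fixed sparse vector, however many change-points lie between the two bursts.

The grading uses the available dimensions efficiently. Once $i$ changed coordinates have been selected, their unknown sizes occupy $i$ of the $r$ dimensions. To stand out among about $P$ candidates in the other $r-i$ dimensions, the $i$th coordinate must exceed everything weaker by a factor $P^{1/(r-i)}$. Finding $\rho r$ coordinates in turn thus needs a dynamic range with exponent $\sum_{i\le\rho r}1/(r-i)\approx-\log(1-\rho)$, and the noise allows exponent $a$.

### A. Performance Analysis

**Theorem 1 (Optimal spacing).** *Under (2),*
$$\lim\mathcal R^\star=\big(\rho-1+e^{-a}\big)_+.$$
*For every $\delta>0$ there are $\gamma,Q,r$ such that the procedure above has asymptotic risk within $\delta$ of this limit. Its running time per step is polynomial in $p$.*

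We first analyze one filtering step.

**Lemma 1 (One group).** *Fix $\gamma$. There are numbers $\varepsilon_r\to0$ such that the following holds for each large fixed $r$, as $P\to\infty$. Let the group have at most $P\log P$ members, and let*
$$u=\sum_jP^{-T_j}v_jg_j+\nu\xi,\qquad \xi\sim\mathcal N(0,I_r),\quad \nu=P^{-a+o(1)},\tag{4}$$
*where $v$ is deterministic, $\|v\|_\infty\le1$, and its support $V$ satisfies $|V|\le(1-\gamma)qr$. With probability at least $1-\varepsilon_r-o(1)$, uniformly in $v$, the estimate $\hat v$ is supported in $V$ and $\|\hat v-v\|_\infty\le P^{-\gamma/3}$.*

*Proof.* For $j\in V$ let $\tau_j=T_j-\log_P|v_j|$. For $S\subseteq V$ let
$$\tau(S)=\min\big(\{a\}\cup\{\tau_j:j\in V\setminus S\}\big).$$

*Three estimates.* Given $\{g_j\}_{j\in S}$, the residual of $u$ is an isotropic Gaussian vector in dimension $r-|S|$. Its coordinates have variance $\nu^2+\sum_{j\in V\setminus S}P^{-2\tau_j}$. There are at most $2^r$ sets $S$, so with probability $1-o(1)$,
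$$\lambda(S)=\tau(S)+o(1)\quad\text{for all }S\subseteq V.\tag{5}$$

Next let $F$ be nonempty and disjoint from $V$, with $f=r-|S|-|F|\ge1$. The vectors indexed by $F$ are independent of $u$ and of those indexed by $S$. Adding them multiplies the squared residual by a $\mathrm{Beta}(f/2,|F|/2)$ variable, which is below $x^2$ with probability at most $C_rx^f$. A union bound over the at most $(P\log P)^{|F|}$ sets of each size shows that, with probability $1-o(1)$,
$$\lambda(S\cup F)-\lambda(S)\le\frac{|F|}{r-|S|-|F|}+o(1)\quad\text{for all such }S,F.\tag{6}$$

Finally, let $n(x)=\#\{j\in V:\tau_j\le x\}$. Its mean $\bar n(x)$ is continuous and nondecreasing. Apply Hoeffding's inequality at one point for each integer value of $\bar n$, and use monotonicity in between. With probability at least $1-\varepsilon_r$, this gives
$$\sup_x|n(x)-\bar n(x)|\le r^{3/4}.\tag{7}$$
The distribution function $H$ of $T_j$ satisfies $H'\le1/q-H$ almost everywhere on $\mathbb R$. Since $\bar n$ is a sum of $|V|$ translates of $H$,
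$$\bar n'\le(1-\gamma)r-\bar n,\tag{8}$$
whatever the sizes of the $v_j$. We now assume (5)–(7).

*Only true coordinates are selected.* Suppose $S\subseteq V$ and the algorithm adds $B$. By minimality, every proper subset $B_0$ of $B$, including the empty set, satisfies
$$\lambda(S\cup B_0)-\lambda(S)\le\theta(|S|,|B_0|).\tag{9}$$
If $B\not\subseteq V$, apply (9) with $B_0=B\cap V$, and (6) to the sets $S\cup B_0$ and $B\setminus V$. The left side of (3) is then at most $\theta(|S|,|B|)-\gamma/(4r)+o(1)$, a contradiction.

*They are selected in order.* Suppose some $j\in B$ has $\tau_j\ge\tau(S\cup B)$. Deleting $j$ from $B$ leaves $\tau(S\cup B)$ unchanged, so by (5) it changes the left side of (3) by $o(1)$. It lowers the right side by at least $1/r$, which contradicts (9). Because $\tau(\cdot)$ is monotone, at every stage we have $S=\{j\in V:\tau_j<\tau(S)\}$.

*The algorithm does not stop early.* Suppose $x=\tau(S)\le a-\gamma/2$. Put $\kappa=\gamma/4$ and $B=\{j\in V:x\le\tau_j\le x+\kappa\}$. This set is nonempty and disjoint from $S$. By (5), the left side of (3) is at least $\kappa-o(1)$.

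Let $Y=r-\bar n(x)\in[\gamma r,r]$. Since $|S|+|B|=n(x+\kappa)$, (7) and (8) give
$$|B|\le\kappa(Y-\gamma r)+2r^{3/4},\qquad r-|S|-|B|\ge Y-\gamma r/4-r^{3/4}.$$
Also $(Y-\gamma r)/(Y-\gamma r/4)\le1-3\gamma/4$. Hence for large $r$,
$$\theta(|S|,|B|)\le(1+\gamma/4)(1-3\gamma/4)\kappa+O_\gamma(r^{-1/4})\le(1-\gamma/4)\kappa.$$
So $B$ satisfies (3), and the algorithm continues.

*Accuracy.* At termination $\tau(S)>a-\gamma/2$. Every missed entry therefore has $|v_j|=P^{T_j-\tau_j}\le P^{-\gamma/2}$.

With probability $1-o(1)$, for all $S\subseteq V$, the pseudoinverse of $(g_j)_{j\in S}$ has norm at most $P^{o(1)}$, and the remaining terms of (4) have total norm at most $P^{-\tau(S)+o(1)}$. Each selected entry then has error at most $P^{T_j-\tau(S)+o(1)}\le P^{-\gamma/3}$. □

*Proof of the upper bound in Theorem 1.* Fix a stream and a time $t$. The bounds below are uniform in both. Each group has at most $Q+1$ pairs of successive bursts in the window. Call a group *bad* if one of the following occurs.

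1. One of its coordinates changes during one of its own bursts in the window. Each of the $O(m)$ coordinate changes falls in the group then being visited with probability at most $1/G$. This affects $O(m/G)=O(1)$ groups in expectation, while $G\to\infty$.
2. It has more than $P\log P$ members. Its mean size is $O(P)$, so this has probability $o(1)$.
3. Its net change between the ends of two successive bursts has more than $(1-\gamma)qr$ nonzero entries. For each pair, this count is binomial with mean at most $(\alpha/G)k\lceil w/L\rceil\le(1-2\gamma)qr+o(1)$. Chebyshev's inequality bounds the probability by $O_\gamma(1/r)$ per pair.
4. None of these occurs, but the conclusion of Lemma 1 fails for some pair. Conditionally on the grouping, (4) holds with $\nu=\sigma\sqrt{p/G}=P^{-a+o(1)}$, so the lemma applies.

The expected fraction of bad groups is thus at most $(Q+1)\varepsilon_r'+o(1)$, where $\varepsilon'_r\to0$ as $r\to\infty$.

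Discarded coordinates contribute at most $(1-\alpha)\rho+o(1)$ to the risk.

In a good group, the true increments telescope, and the estimation error in their sum is $o(1)$. The telescoped sum equals $\eta_t$ except on coordinates that change in the first $2w$ or the last $w$ steps of the window. There are at most $3\rho w+o(m)$ such coordinates, each with squared error at most 4. Good groups therefore contribute at most $12\rho/Q+o(1)$.

The squared error in any group is at most $4((Q+1)r+X)$, where $X$ counts the nonzero entries of $\eta_t$ in the group. This count is binomial with mean at most $(\rho+o(1))Qr$. By Cauchy–Schwarz and $QrG\le m$, bad groups contribute at most $C_\rho\sqrt{(Q+1)\varepsilon'_r}+o(1)$.

The asymptotic risk is consequently at most
$$\big(\rho-(1-2\gamma)q\big)_++\frac{12\rho}Q+C_\rho\sqrt{(Q+1)\varepsilon'_r}.$$
Choose $\gamma$ small, then $Q$ large, then $r$ large. Each filtering step examines $O(p^r)$ sets, which gives the running time. □

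The lower bounds use random streams of the following form. We split the coordinates into disjoint *pools* of size $D$, and the $i$th coordinate change occurs at an independent uniform member $J_i$ of pool $i$. We write $h$ for differential entropy. All information quantities are conditional on the design.

**Lemma 2 (List decoding).** *Suppose that on each of $N$ pools, $\eta_t$ has the single nonzero entry $U_i$ at $J_i$, with $1-\varepsilon\le|U_i|\le1$. Assume $\varepsilon<1/2$ and $\varepsilon^2D>1$. Every estimator based on data $u$ satisfies*
$$\mathbb E\|\hat\eta_t-\eta_t\|_2^2\ge(1-2\varepsilon)^2\left(N-\frac{I(J;u)+N\log2}{\log(\varepsilon^2D)}\right).$$

*Proof.* Project the estimate on each pool onto the unit ball, which cannot increase the error. List its entries of magnitude at least $\varepsilon$. There are at most $\varepsilon^{-2}$ of them.

Let $\pi_i$ be the probability that $J_i$ is listed. If $J_i$ were independent of $u$, this probability would be at most $1/(\varepsilon^2D)$. Data processing therefore gives $I(J_i;u)\ge\pi_i\log(\varepsilon^2D)-\log2$. Independence gives $\sum_iI(J_i;u)\le I(J;u)$. Each unlisted $J_i$ costs squared error at least $(1-2\varepsilon)^2$. □

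Now fix any design and any $t>m$. Let the stream be zero up to time $t-m$. Thereafter change $k$ new coordinates every $L$ steps, for a total of $N=k\lceil m/L\rceil$ by time $t$. Use pools of size $D=\lfloor p/N\rfloor\asymp P$. The new values $U_i$ are independent and uniform on $\{1-\varepsilon\le|x|\le1\}$, with $\varepsilon$ fixed.

Only the last $m$ sketches depend on the stream. After multiplication by $\sqrt D$, they take the form
$$u_\nu=AU+\nu\xi,\qquad\xi\sim\mathcal N(0,I_m),$$
with $\nu=\sigma\sqrt{D/2}=P^{-a+o(1)}$. Column $A_i$ has entries $\sqrt D\,x_{s,J_i}$ at times $s$ when change $i$ is in effect, and zeros earlier. Since the pools are disjoint, $\mathbb E\sum_i\|A_i\|_2^2\le m$.

We study this observation at all noise levels $\nu$. Let $s_l$ be the singular values of $A$, and define
$$I(\nu)=I(J;u_\nu),\qquad \Phi(\nu)=\frac12\,\mathbb E\sum_l\log\Big(1+\frac{s_l^2}{\nu^2}\Big),\qquad d(\nu)=\mathbb E\sum_l\frac{s_l^2}{s_l^2+\nu^2}.$$
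The quantity $d(\nu)$ counts the dimensions that the unknown sizes occupy above the noise. The next lemma shows that occupied dimensions yield no further information about $J$. It also shows that such information cannot accumulate without occupying dimensions.

**Lemma 3 (Information and occupied dimensions).** *Uniformly over designs and over $0<\nu'\le\nu$,*
$$I(\nu')-I(\nu)\le\big(m-d(\nu)\big)\log(\nu/\nu')+O(m),\tag{10}$$
$$I(\nu)\le d(\nu)\log P+o(m\log P).\tag{11}$$

*Proof.* We first show that
$$h(u_\nu\mid J)=m\log\nu+\Phi(\nu)+O(m).\tag{12}$$
The upper bound is the Gaussian maximum-entropy inequality. For the lower bound, given $J$, the best linear estimate of $U$ has error covariance at most $(I_N+A^TA/\nu^2)^{-1}$. Hence $h(U\mid u_\nu,J)\le-\Phi(\nu)+O(N)$. Now use $h(U)=N\log(2\varepsilon)$ and $h(u_\nu\mid J)=I(U;u_\nu\mid J)+h(\nu\xi)$.

Adding independent noise increases entropy, so $h(u_{\nu'})\le h(u_\nu)$. As a function of $\log(1/\nu)$, $\Phi$ is convex with derivative $d(\nu)$. These two facts and (12) prove (10).

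For (11), put $K=\log P$. For $B\subseteq\{1,\ldots,N\}$ define
$$\Sigma_B=I_m+\nu^{-2}\sum_{i\in B}A_iA_i^T.$$
Choose $B$ to maximize $K^{-|B|}\det\Sigma_B$, and set $c_i=\nu^{-2}A_i^T\Sigma_B^{-1}A_i$. Adding $i\notin B$ multiplies the determinant by $1+c_i$, and removing $i\in B$ multiplies it by $1-c_i$. Maximality therefore gives
$$c_i\le K\ \ (i\notin B),\qquad 1-1/K\le c_i\le1\ \ (i\in B).$$
Summing over $B$ gives
$$(1-1/K)|B|\le\operatorname{tr}(I_m-\Sigma_B^{-1})\le\operatorname{tr}\big(I_m-\Sigma_{\{1,\ldots,N\}}^{-1}\big),$$
and so $\mathbb E|B|\le d(\nu)+N/K$.

Let $W=(B,(J_i)_{i\in B})$. Given the design, $W$ is a function of $J$ and determines $\Sigma_B$. Its entropy is at most
$$N\log2+\mathbb E|B|\log D\le d(\nu)\log P+O(m).$$
The $U_i$ are independent and centered, so $\mathbb E[u_\nu^T\Sigma_B^{-1}u_\nu]\le\nu^2(m+NK)$. Apply the maximum-entropy inequality to $\nu^{-1}\Sigma_B^{-1/2}u_\nu$, and use $\frac12\mathbb E\log\det\Sigma_B\le\Phi(\nu)$. This gives
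$$h(u_\nu\mid W)\le m\log\nu+\Phi(\nu)+O(m\log K).$$
Finally, $I(\nu)=I(W;u_\nu)+h(u_\nu\mid W)-h(u_\nu\mid J)$, and (12) yields (11). □

*Proof of the lower bound in Theorem 1.* Let $f(x)=I(P^{-x})/(m\log P)$. Since $\mathbb E\|AU\|_2^2\le m$, we have $I(1)\le\frac m2\log2$, so $f(0)=o(1)$. For fixed $\kappa\in(0,1)$, substituting (11) into (10) gives
$$1-f(x+\kappa)\ge(1-\kappa)\big(1-f(x)\big)-o(1).$$
Fix $b>a$ and iterate $M$ times with $\kappa=b/M$. We obtain $\limsup f(b)\le1-(1-b/M)^M$. Letting $M\to\infty$ gives $\limsup f(b)\le1-e^{-b}$.

The actual noise level eventually exceeds $P^{-b}$, and more noise only reduces information. Lemma 2 now gives
$$\liminf\mathcal R^\star\ge(1-2\varepsilon)^2(\rho-1+e^{-b}).$$
Let $b\downarrow a$ and $\varepsilon\downarrow0$. □

Theorem 1 can be read as a trade-off between time resolution, spacing and noise, of the kind that [1] left for future work. We have $\sigma^2=P^{-1-2a+o(1)}$. For a fixed ratio $L/k>1$, within regime (2), the shortest window that can be followed is therefore
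$$m=p\,\sigma^{\,2/\left(1+2\log\frac L{L-k}\right)+o(1)}.\tag{13}$$
The procedure dates each recovered increment to an interval of $w\le m/Q$ steps.

Allowing a reporting delay of $Cm$ steps, for a fixed integer $C$, does not move the threshold. If such delayed estimates had vanishing risk, the sum of those for $C'$ adjacent windows would be an online estimate for a window of length $(C+C')m$. Its asymptotic risk would be at most $\rho C/(C+C')$. Theorem 1 applies to that window with the same $a$, and letting $C'\to\infty$ gives $\rho\le1-e^{-a}$.

We next show that the Gaussian design has no finite critical ratio $L/k$.

**Theorem 2 (Gaussian sketches).** *Assume (2). For sketching vectors drawn i.i.d. from $\mathcal N(0,I_p/p)$ and repeated with period at least $m$,*
$$\liminf\mathcal R\ge\tfrac45\,\rho\,2^{-5a/\rho}>0.$$
*If they are never repeated, then $\mathcal R\to\rho$, the risk of the zero estimator.*

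*Proof.* We build a stream in which small changes hide under the noise and then serve as noise for larger ones.

Fix $0<\kappa\le\rho/5$ and put $M=\lfloor a/\kappa\rfloor$. Let $\ell\asymp m$, with $\ell\le m$, be a multiple of $L$ such that the last $2^M\ell$ sketching vectors are independent. Stage 0 consists of the last $\ell$ steps. For $1\le l\le M$, stage $l$ consists of the $2^{l-1}\ell$ steps before stage $l-1$.

The stream is zero before stage $M$. Every $L$ steps, starting at the first step of stage $l$, we set $k$ new coordinates to $P^{-\kappa l}$. Each comes from its own pool of size $D\asymp P$. Let $N_l$ be the number of coordinate changes in stage $l$, and let $J$ list the coordinates of stage 0.

Multiply the sketches from these stages by $\sqrt{p/m}$, and lower their noise level to $\nu=P^{-\kappa(M+1)}$, which only helps the estimator. Call the result $u$. If $l(s)$ is the stage of time $s$, then $u_s$ has variance $O(P^{-2\kappa l(s)})$. Hence
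$$h(u)\le-\kappa\log P\sum_sl(s)+O(m).\tag{14}$$

Let $\phi,\phi'$ be independent copies of the stream with the changes of stage 0 removed. Every density $\psi$ has entropy at least $-\log\int\psi^2$. Apply this to $u$ given $J$ and the design, use Jensen's inequality, and integrate out the Gaussian design. The result is
$$h(u\mid J)\ge-\log\mathbb E\prod_s\big(\nu^2+\|\phi_s-\phi_s'\|_2^2/m\big)^{-1/2}.\tag{15}$$

Let $Z_l$ count the pools of stage $l$ in which the two copies choose the same coordinate. Let $N_{l,s}$ count the coordinate changes of stage $l$ made by time $s$, and put $\bar l(s)=\max\{1,l(s)\}$. For $\bar l(s)\le l\le M$, call stage $l$ *masked at $s$* if $N_{l,s}<2Z_l$. If it is not masked, then
$$\|\phi_s-\phi'_s\|_2^2\ge2(N_{l,s}-Z_l)P^{-2\kappa l}\ge N_{l,s}P^{-2\kappa l}.$$
Use the smallest unmasked $l$, or the term $\nu^2$ if there is none. With $\mu_s$ the number of stages masked at $s$, the $s$th factor in (15) is at most
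$$P^{\kappa(\bar l(s)+\mu_s)}\prod_{l=\bar l(s)}^M\max\{1,m/N_{l,s}\}^{1/2}.$$
At the $i$th step of stage $l$ we have $N_{l,s}\ge ik/L$, and after that stage $N_{l,s}=N_l\asymp m$. So the products over $l$ contribute $e^{O(m)}$ in total.

If $2Z_l\le N_l$, stage $l$ is masked at most $2Z_lL/k$ times. Otherwise it is masked at most $2^l\ell=2N_lL/k\le4Z_lL/k$ times. Since $\kappa\le\rho/5$, eventually $\kappa\sum_s\mu_s\le Z:=\sum_{l\ge1}Z_l$. The variable $Z$ is binomial with $O(m)$ trials and success probability $1/D$, so $\mathbb EP^Z=e^{O(m)}$. Thus
$$h(u\mid J)\ge-\kappa\log P\sum_s\bar l(s)-O(m).$$
Subtracting from (14) gives $I(J;u)\le\kappa\ell\log P+O(m)$. Lemma 2 with $\varepsilon\downarrow0$ shows that the expected squared error is at least $(\rho-\kappa)\ell-o(m)$.

For the first claim take $\kappa=\rho/5$ and $\ell=L\lfloor2^{-M}m/L\rfloor$. For the second take $\ell=L\lfloor m/L\rfloor$ and $t>2^Mm$, and let $\kappa\downarrow0$. □

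The proof of Theorem 1 also settles the corresponding static problem.

**Corollary 1 (A single sparse vector).** *Let $v\in[-1,1]^p$ have at most $(\rho+o(1))m$ nonzero entries, and take $m\to\infty$ sketches (1) of $v$, with $P$ and $a$ as in (2). The minimax value of $\mathbb E\|\hat v-v\|_2^2/m$ over all designs tends to $(\rho-1+e^{-a})_+$. For the i.i.d. Gaussian design and $\rho<1$, it is asymptotically at least $\rho-a(1-\rho)$. Vanishing error with that design thus requires $\rho\le a/(1+a)$, which is strictly less than $1-e^{-a}$.*

*Proof.* For the upper bound, use one cycle with $Q=1$ and no differencing. For the lower bound, let all $N$ changes take effect before the first sketch. The proof of Lemma 3 did not use their times.

In the Gaussian case, $A$ is an $m\times N$ matrix with i.i.d. Gaussian entries of variance $D/p\sim1/N$. Since $\rho<1$, its smallest singular value is bounded away from zero with probability tending to one. So $d(P^{-\kappa})=N-o(m)$ for each $\kappa>0$. Apply (10) from $1$ to $P^{-\kappa}$, and again from $P^{-\kappa}$ to $P^{-b}$, to get $f(b)\le\kappa+b(1-\rho)+o(1)$. Use Lemma 2 and let $\kappa,\varepsilon\downarrow0$ and $b\downarrow a$. □

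### B. Comparisons to Related Work

The single-sketch model, and the cancellation of a dense baseline by cyclic differencing, come from [1]. Later work on change-points in high-dimensional regression treats the design as given. For a change with $k$ equal entries, the guarantees of [2], [3] need segments of length at least of order $k\log p$. The method of [4] allows dense coefficients but needs more than $p$ observations. These papers isolate every change-point. Our criterion permits a vanishing fraction of missed coordinate changes, and we obtain the exact limit at spacings proportional to $k$. The recursive methods surveyed in [5] take a batch of measurements of each data vector, rather than one.

For a static signal, the capacity bound $\rho\le a$ follows the arguments of [6], [7]. Reeves, Xu and Zadik [8] show that the capacity bound is sharp for sufficiently sparse binary signals, whose sizes are known. Reeves and Gastpar [9] strengthen lower bounds for i.i.d. matrices by subtracting the information spent on unknown sizes. That idea, also familiar from noncoherent communication [10], underlies (10). The additional ingredient here is (11), which holds for every matrix and is applied across noise levels. Its proof adapts maximal-volume column selection [11].

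Wu and Verdú [12] prove, for i.i.d. sparse signals, that Gaussian matrices attain the optimal measurement rate for bounded noise sensitivity. This agrees with our formulas as $a\to\infty$, while Corollary 1 shows a strict loss at every finite $a$. We are not aware of an earlier appearance of the limit $1-e^{-a}$, even for static signals.

Random grouping is standard in sketching [13], and our filter is a block form of orthogonal least squares [14]. Fletcher, Rangan and Goyal [15] and Joseph and Barron [16] use exponential power profiles to bring successive decoders close to information-theoretic performance. We borrow the idea of unequal powers. Here the *logarithms* of the gains are exponentially distributed, and the grading improves on the i.i.d. Gaussian design under any decoder. The bound (15) is an instance of the energy method for random projections [17].

## IV. Numerical Examples

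The table lists the number of sketches needed per changed coordinate. Its entries are evaluations of the asymptotic formulas, not simulations.

| $a$ | 0.25 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| Classical lower bound, $\max\{1,1/a\}$ | 4 | 2 | 1 | 1 | 1 |
| Optimal design, $1/(1-e^{-a})$ | 4.52 | 2.54 | 1.58 | 1.16 | 1.05 |
| Gaussian design, static signal: at least $1+1/a$ | 5 | 3 | 2 | 1.5 | 1.33 |
| Gaussian cycle of period $m$, streaming | $\infty$ | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

The saving in SNR is largest near the counting limit. With 1.1 sketches per changed coordinate, the graded design needs $\mathsf{snr}\approx P^{4.8}$. The Gaussian design needs about $P^{20}$ or more, even for a static signal. With $L=2k$, formula (13) gives a window of about $p\,\sigma^{0.84}$ steps.

## V. Conclusions

One sketch per step can follow up to $1-e^{-a}$ coordinate changes per step, and any excess rate appears in full as error. A short cycle of graded bursts approaches this limit despite an unknown dense baseline. The Gaussian cycle of period $m$ cannot follow any positive rate in the worst case.

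The results are asymptotic and concern streams chosen independently of the design. The degree of the decoder's polynomial running time grows as the limit is approached. Faster decoders, and the limit for sketching vectors that depend on past sketches, remain open.

## References

[1] Y. Chi and Y. Wu, "Change-point estimation of high-dimensional streaming data via sketching," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 2015.

[2] A. Rinaldo, D. Wang, Q. Wen, R. Willett, and Y. Yu, "Localizing changes in high-dimensional regression models," in *Proc. AISTATS*, 2021.

[3] H. Cho, T. Kley, and H. Li, "Detection and inference of changes in high-dimensional linear regression with non-sparse structures," arXiv:2402.06915, 2024.

[4] F. Gao and T. Wang, "Sparse change detection in high-dimensional linear regression," arXiv:2208.06326, 2022.

[5] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," *IEEE Trans. Signal Process.*, vol. 64, 2016.

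[6] S. Sarvotham, D. Baron, and R. G. Baraniuk, "Measurements vs. bits: Compressed sensing meets information theory," in *Proc. Allerton Conf.*, 2006.

[7] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," in *Proc. FOCS*, 2011.

[8] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[9] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] L. Zheng and D. N. C. Tse, "Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[11] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, 2001.

[12] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

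[13] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[14] S. Chen, S. A. Billings, and W. Luo, "Orthogonal least squares methods and their application to non-linear system identification," *Int. J. Control*, vol. 50, 1989.

[15] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[16] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[17] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.
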